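\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Sharp parameter estimation under small L\'evy noise from partial and noisy observations, with application to the SIR model with periodic transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study drift estimation for time-dependent SDEs driven by L\'evy noise of size $\eps$, when some of the coordinates are recorded at $n$ times with errors of size $\tau$. Easlick and Sun proved a least-squares limit theorem for complete, exact data with $n\eps\to\infty$. We extend it to all such schemes, with rate $\max(\eps,\tau/\sqrt n)$. For complete data, their limit can be attained if and only if $\tau=o(\eps\sqrt n)$. We then find and attain the exact local minimax risk, under conditions on $(n,\eps,\tau)$ that are shown to be sharp. In the SIR model with jumps, least squares does not attain this risk unless the measurement errors dominate.
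\end{abstract}

\section{Introduction}

Mathematical epidemiology owes its basic model to Kermack and McKendrick \cite{KM}, who divided a population into susceptible, infected and recovered (SIR) classes. Seasonal transmission makes the drift of this model depend on time, and random shocks may be described by a L\'evy noise. The result is a special case of the stochastic differential equation (SDE)
\begin{align}\label{sde}
dS^\eps_t=b(t,S^\eps_t,\theta)dt+\eps\Big\{\sigma(t,S^\eps_t)dB_t
&+\int_{\{|u|\le1\}}H(t,S^\eps_{t-},u)\widetilde N(dt,du)\nonumber\\
&+\int_{\{|u|>1\}}G(t,S^\eps_{t-},u)N(dt,du)\Big\}
\end{align}
on $[0,1]$, with known initial value $s_0\in\mathbb R^d$. Here $B$ is a multi-dimensional Brownian motion, $N$ is an independent Poisson random measure with intensity $dt\,\mu(du)$ for a L\'evy measure $\mu$, and $\widetilde N$ is the compensated measure. The true parameter $\theta_0$ lies in an open bounded convex set $\Theta\subset\mathbb R^p$.

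Easlick and Sun \cite{ES} observe $S^\eps$ exactly at the times $t_k=k/n$. Their least-squares estimator (LSE) minimizes
$$\sum_{k=1}^n\big|S^\eps_{t_k}-S^\eps_{t_{k-1}}-n^{-1}b(t_{k-1},S^\eps_{t_{k-1}},\theta)\big|^2 .$$
Their main result \cite[Theorem 2.2]{ES} assumes a globally Lipschitz drift, $\eps\to0$ and $n\eps\to\infty$. It states that the error of the LSE, divided by $\eps$, converges in probability to the stochastic integral $\zeta_0$ in (\ref{zeta0}) below. They name measurement errors as a subject for further work.

Epidemic records usually cover only some compartments, and they are not exact. We therefore consider the data
\begin{equation}\label{data}
D_k=CS^\eps_{t_k}+\tau\xi_k,\qquad k=1,\dots,n .
\end{equation}
Here $C$ is a known $q\times d$ matrix and $\tau\ge0$. The $\xi_k$ are i.i.d., centred, with identity covariance, and independent of $(B,N)$. The setting of \cite{ES} is $C=\Id$, $\tau=0$. Their contrast function cannot be formed when coordinates are missing, and it is sensitive to errors. For $b=\theta$ it leads to the estimator $D_n-s_0$, whose error contains $\tau\xi_n$, so the limit survives only if $\tau=o(\eps)$.

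The theorem of \cite{ES} generalizes those of Long, Shimizu and Sun \cite{LSS} and Long, Ma and Shimizu \cite{LMS}. Threshold and Adams-type versions, again with $n\eps\to\infty$, are given in \cite{Sh,KS1}. For Brownian plus compound Poisson noise, asymptotically normal threshold and Bayes estimators are given in \cite{KS2,SWS}. All these works use complete and exact data. For Brownian noise, Guy, Lar\'edo and Vergu \cite{GLV} avoid a balance condition by linearizing about the deterministic path. Partial observation of small Brownian noise is treated by Kutoyants \cite{Ku} and Kutoyants and Zhou \cite{KZ} for linear systems, and by James and Le Gland \cite{JL} and Le Gland and Wang \cite{LW} for nonlinear ones. The observation scheme closest to (\ref{data}) is that of Narci et al.\ \cite{NDLV}, who fit epidemic models by a Gaussian approximation and the Kalman filter. We know of no limit theorem or risk bound for (\ref{sde})--(\ref{data}) in the presence of jumps.

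We prove the following, for an arbitrary L\'evy measure and under local conditions on the coefficients.
\begin{enumerate}
\item An LSE converges at the rate $\max(\eps,\tau/\sqrt n)$, with no relation among $n$, $\eps$ and $\tau$ (Theorem \ref{T1}).
\item For $C=\Id$, the conclusion of \cite[Theorem 2.2]{ES} holds for a corrected LSE whenever $\tau=o(\eps\sqrt n)$. For Gaussian errors outside this range, it holds for no estimator (Theorem \ref{T2}).
\item The local minimax risk equals the risk of the best equivariant estimator in an explicit L\'evy-driven location model, and we construct an estimator that attains it (Theorem \ref{T3}). If the Brownian part is nondegenerate, this holds in all regimes for complete data. For partial data it holds when $\min(n\eps^2,\sqrt n\,\eps^3/\tau)\to0$, and this condition cannot be weakened (Proposition \ref{P}).
\item Under a natural identifiability condition, an estimator with a linear, square-integrable, non-Gaussian limit is never efficient (Theorem \ref{T4}).
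\end{enumerate}

Section 2 states these results and applies them to the SIR model. Section 3 studies two models at the thresholds of Theorem \ref{T3}. The proofs of the theorems are in Section 4, and Section 5 discusses what remains open.

\section{Least-squares and minimax estimators for SDEs driven by small L\'evy noises}
\subsection{General SDEs with partial and noisy observations}

The numbers $\eps\in(0,1)$ and $\tau\ge0$ depend on $n$, and limits are taken as $n\to\infty$. Put
$$\delta=\tau/\sqrt n,\qquad r=\max(\eps,\delta).$$
We assume throughout that $r\to0$, $\eps/r\to\kappa$ and $\delta/r\to\rho$. The last two limits always exist along subsequences. The case $\rho=0$ is the case $\tau=o(\eps\sqrt n)$, and then $r=\eps$ for large $n$. Estimators may be randomized.

Let $x_t(\theta)$ solve $dx_t=b(t,x_t,\theta)dt$, $x_0=s_0$. Define
$$A_t(\theta)=\partial_xb(t,x_t(\theta),\theta),\qquad F_t(\theta)=(\partial_\theta b)(t,x_t(\theta),\theta),$$
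$$\dot x_t(\theta)=\partial_\theta x_t(\theta),\qquad M_t(\theta)=C\dot x_t(\theta).$$
The argument $\theta$ is omitted when $\theta=\theta_0$. Set $J_t=\int_0^tM_s^\top M_sds$, $J=J_1$ and $I(\theta)=\int_0^1F_t(\theta)^\top F_t(\theta)dt$. Our basic assumptions are as follows.

\medskip
\noindent{\bf(A1)} The path $x(\theta)$ exists on $[0,1]$ for $\theta\in\overline\Theta$, and (\ref{sde}) has a strong solution for $\theta\in\Theta$.

\noindent{\bf(A2)} $b$ is continuous on $[0,1]\times\mathbb R^d\times\overline\Theta$ and locally Lipschitz in $x$, uniformly in $(t,\theta)$. The derivatives $\partial_xb$ and $\partial_\theta b$ are continuous on $[0,1]\times\mathbb R^d\times\Theta$.

\noindent{\bf(A3)} $\sigma$, $H(\cdot,\cdot,u)$ and $G(\cdot,\cdot,u)$ are continuous. On each compact set of $(t,x)$ we have $|H(t,x,u)|\le\eta(u)$ for some $\eta$ with $\int_{\{|u|\le1\}}\eta^2d\mu<\infty$.

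\noindent{\bf(A4)} The paths $Cx(\theta)$ and $Cx(\theta_0)$ differ for each $\theta\in\overline\Theta\setminus\{\theta_0\}$, and $J$ is positive definite.

\medskip
We have $d\dot x_t=(A_t\dot x_t+F_t)dt$ and $\dot x_0=0$, so $\dot xh\equiv0$ if and only if $Fh\equiv0$. Hence (A4) makes $I$ positive definite. For $C=\Id$, conditions (A1)--(A4) follow from the hypotheses of \cite[Theorem 2.2]{ES}.

Let $L_t(\theta)$ be the integral over $[0,t]$ of the expression in braces in (\ref{sde}), with $S^\eps$ replaced by $x(\theta)$. Let $V(\theta)$ solve
$$dV_t(\theta)=A_t(\theta)V_t(\theta)dt+dL_t(\theta),\qquad V_0(\theta)=0.$$
With an independent $q$-dimensional Brownian motion $W$, define
\begin{equation}\label{limit}
\Xi_t=\kappa\int_0^tCV_sds+\rho W_t,\qquad
\zeta=J^{-1}\int_0^1M_t^\top d\Xi_t,\qquad
R_t=\Xi_t-\int_0^tM_s\zeta\,ds .
\end{equation}

Our LSE fits the trajectory, in the manner of the minimum distance estimators of \cite{Ku}:
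$$\hat\theta_n\in\arg\min_{\theta\in\overline\Theta}\Psi_n(\theta),\qquad \Psi_n(\theta)=\frac1n\sum_{k=1}^n|D_k-Cx_{t_k}(\theta)|^2 .$$

\begin{thm}\label{T1}
Assume (A1)--(A4) and let $\theta_n\to\theta_0$. Then, under $P_{\theta_n}$, $r^{-1}(\hat\theta_n-\theta_n)$ converges in distribution to $\zeta$.
\end{thm}

The limit obtained in \cite{ES} is
\begin{equation}\label{zeta0}
\zeta_0=I^{-1}\int_0^1F_t^\top dL_t .
\end{equation}
To recover it, let $C=\Id$ and suppose that $\partial_tF_t(\theta)$ exists and is jointly continuous, as it is under the hypotheses of \cite{ES}. Put $\hat e_k=D_k-x_{t_k}(\hat\theta_n)$ and $j=\max(1,\lceil n\delta/r\rceil)$. If $\rho=0$, then
\begin{equation}\label{j}
j/n\to0,\qquad \tau^2/j\le\delta r=o(\eps^2).
\end{equation}
With $I$, $F$ and $A$ evaluated at $\hat\theta_n$, define
$$\check\theta_n=\hat\theta_n+I^{-1}\Big\{F_1^\top\frac1j\sum_{k>n-j}\hat e_k-\frac1n\sum_{k=1}^n(\partial_tF+A^\top F)_{t_k}^\top\hat e_k\Big\}.$$
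Set $\check\theta_n=\hat\theta_n$ when this is undefined. Neither estimator uses $\sigma$, $H$, $G$ or $\mu$.

\begin{thm}\label{T2}
Assume (A1)--(A4), $C=\Id$ and the above smoothness of $F$.

(i) If $\rho=0$, then $\eps^{-1}(\check\theta_n-\theta_0)\to\zeta_0$ in $P_{\theta_0}$-probability.

(ii) If $\rho>0$, the $\xi_k$ are Gaussian and $\zeta_0$ is not constant, then no estimators $T_n$ satisfy $\eps^{-1}(T_n-\theta_0)\to\zeta_0$ in $P_{\theta_0}$-probability.
\end{thm}

We turn to optimality, for which $\eps$, $\tau$ and the noise model are regarded as known. Condition (A6) below is used only where it is named.

\medskip
\noindent{\bf(A5)} The $\xi_k$ are Gaussian. On each compact set, $\partial_xb$ and $\partial_\theta b$ are Lipschitz in $(t,x,\theta)$, and $\sigma$, $H(\cdot,\cdot,u)$, $G(\cdot,\cdot,u)$ are Lipschitz in $(t,x)$. The Lipschitz constant of $H(\cdot,\cdot,u)$ is at most $\eta(u)$, with $\eta$ as in (A3).

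\noindent{\bf(A6)} $\sigma\sigma^\top(t,x_t)$ is invertible for every $t\in[0,1]$.

\medskip
A \emph{loss} is a bounded continuous function $\ell:\mathbb R^p\to[0,\infty)$. For estimators $T=(T_n)$, define
$$\mathcal M_{n,m}(T,\ell)=\sup_{h\in[-m,m]^p}E_{\theta_0+rh}\,\ell\big(r^{-1}(T_n-\theta_0)-h\big),$$
$$\mathcal M(T,\ell)=\lim_{m\to\infty}\liminf_{n\to\infty}\mathcal M_{n,m}(T,\ell),\qquad
\mathcal R(\ell)=\inf_fE\,\ell\big(\zeta-f(R)\big).$$
The infimum is over Borel functions of the path $R$. Thus $\mathcal R(\ell)$ is the smallest risk of an equivariant estimator of $h$ from the observation
\begin{equation}\label{shift}
\Xi^h_t=\int_0^tM_sh\,ds+\Xi_t=\int_0^tM_s(\zeta+h)ds+R_t,\qquad t\in[0,1].
\end{equation}

For $\theta'\in\Theta$ and $\theta\in\mathbb R^p$, let $Q_{\theta',\theta}$ be the law of
\begin{equation}\label{lin}
\big(Cx_{t_k}(\theta')+M_{t_k}(\theta')(\theta-\theta')+\eps CV_{t_k}(\theta')+\tau\xi_k\big)_{1\le k\le n}.
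\end{equation}
For fixed $\theta'$ this is a location family in $\theta$. An estimator $T$ is \emph{equivariant} for it if $T(y+(M_{t_k}(\theta')a)_k)=T(y)+a$ for all $y$ and $a\in\mathbb R^p$. Its risk $E\ell(r^{-1}(T-\theta))$ is then constant in $\theta$. We define $\theta^*_n$ in three steps.
\begin{enumerate}
\item Add independent Gaussian noise to the data, if necessary, so that $\delta$ becomes $\bar\delta=\max(\delta,r^{3/2})$. Call the result $\bar D$.
\item Put $w=r^{4/5}$ and $\theta'=w\lfloor\hat\theta_n/w+\upsilon\rfloor$, coordinatewise, where $\upsilon$ is uniform on $[0,1]^p$ and independent of everything else.
\item In the family (\ref{lin}) with $\tau$ replaced by $\sqrt n\,\bar\delta$, let $T_{\theta'}$ be an equivariant estimator whose risk is within $1/n$ of the infimum over equivariant estimators. Put $\theta_n^*=T_{\theta'}(\bar D)$.
\end{enumerate}
Set $\theta_n^*=\hat\theta_n$ if $\theta'\notin\Theta$ or $\sum_kM_{t_k}(\theta')^\top M_{t_k}(\theta')$ is singular. Step 2 is a coarse, randomized form of Le Cam's discretization \cite{LC}. Step 3 is Pitman's estimator \cite{Pi}, obtained by minimizing the posterior loss under a flat prior.

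\begin{thm}\label{T3}
Assume (A1)--(A5) and let $\ell$ be a loss.

(i) For every $m$, $\limsup_n\mathcal M_{n,m}(\theta^*,\ell)\le\mathcal R(\ell)$.

(ii) All estimators satisfy $\mathcal M(T,\ell)\ge\mathcal R(\ell)$ in each of the following cases, where $1/0=\infty$:
\begin{itemize}
\item[(a)] $\eps^2/\delta\to0$;
\item[(b)] (A6) holds and $\min(n\eps^2,\eps^3/\delta)\to0$;
\item[(c)] (A6) holds and $\sigma$, $H$, $G$ do not depend on $x$;
\item[(d)] (A6) holds and $C$ is injective.
\end{itemize}

(iii) If $\rho>0$ or (A6) holds, then $\inf_T\mathcal M(T,1\wedge|\cdot|)>0$. Thus the rate $r$ is optimal.
\end{thm}

It remains to compare least squares with this bound. Suppose that
\begin{equation}\label{L2}
\int_0^1\int_{\{|u|>1\}}|G(t,x_t,u)|^2\mu(du)dt<\infty .
\end{equation}
Call a random vector $U$ a \emph{linear limit} if each coordinate of $U-\zeta$ lies in the closed linear span, in $L^2$, of the constants and the coordinates of the $R_t$. For any continuous matrix weight $g$ with $\int_0^1g_t^\top M_tdt=\Id$, the weighted least-squares limit $\int g^\top d\Xi=\zeta+\int g^\top dR$ is a linear limit. So is $\zeta_0$ in the setting of Theorem \ref{T2}(i): apply (\ref{parts}) below to $dR/dt=V-\dot x\zeta$. Write
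$$c(t,u)=H(t,x_t,u)1_{\{|u|\le1\}}+G(t,x_t,u)1_{\{|u|>1\}},\qquad \nu(dt,du)=dt\,\mu(du).$$

\begin{thm}\label{T4}
Assume (A1)--(A4) and (\ref{L2}).

(i) Suppose that $J_t$ is positive definite for every $t>0$, and let $U$ be a non-Gaussian linear limit. Then $E|U|^2>E|\zeta-E[\zeta|R]|^2$. Consequently, if $r^{-1}(T_n-\theta_0)$ converges in distribution to $U$ under $P_{\theta_0}$, then $\mathcal M(T,\ell)>\mathcal R(\ell)$ for $\ell(y)=|y|^2\wedge m_0$ and all large $m_0$.

(ii) Suppose that $\kappa>0$ and $F_t=\int c(t,u)\phi(t,u)^\top\mu(du)$ for some $\phi\in L^2(\nu;\mathbb R^p)$ and a.e.\ $t$. Then no linear limit is Gaussian.
\end{thm}

Part (i) is an analogue, for the process (\ref{shift}), of the theorem of Kagan, Linnik and Rao \cite{KLR} on the sample mean. The condition in (ii) says that jumps occur in the directions in which $\theta$ moves the drift.

\subsection{Application to the SIR model with periodic transmission}

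The model of \cite{ES} for population numbers has $S^\eps=(X,Y,Z)^\top$ and
$$dS^\eps_t=\begin{bmatrix}\Lambda-\mu_0X_t-\beta(t,\theta)X_tY_t\\ \beta(t,\theta)X_tY_t-(\mu_0+\gamma)Y_t\\ \gamma Y_t-\mu_0Z_t\end{bmatrix}dt+\eps\sigma_0X_{t-}Y_{t-}Z_{t-}\Big\{dB_t+\int uN(dt,du)\Big\},$$
$$\beta(t,\theta)=\alpha_0+\alpha_1\cos(2\pi t/\vartheta)+\alpha_2\sin(2\pi t/\vartheta),\qquad\theta=(\vartheta,\alpha_0,\alpha_1,\alpha_2).$$
Here $B$ is three-dimensional, and $\mu$ has two atoms, $u_1=(-0.1,0.1,0)^\top$ and $u_2=(0,-0.1,0.1)^\top$. The constants $\Lambda,\mu_0,\gamma,\sigma_0$ and the initial values are positive. We take $\overline\Theta\subset(0,\infty)^4$.

The deterministic paths are positive and uniformly bounded. To ensure (A1), we cut the coefficients off smoothly outside a ball containing these paths in its interior. By Lemma \ref{L1}, this affects the process with probability tending to zero.

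\begin{cor}
Suppose that $(0,1,0)$ is a row of $C$, so that at least the infected compartment is recorded, and that the errors are Gaussian. Then $\hat\theta_n$ converges at the optimal rate $r$. The estimator $\theta^*_n$ is locally asymptotically minimax if $C=\Id$ or $\min(n\eps^2,\eps^3/\delta)\to0$. If $\kappa>0$, then each estimator with a linear limit has strictly larger asymptotic risk than $\theta^*_n$ for the loss $|y|^2\wedge m_0$ with $m_0$ large.
\end{cor}
\pf Conditions (A2), (A3), (A5), (A6) and (\ref{L2}) are clear. Along a deterministic path,
$$(X+Y)'=\Lambda-\mu_0(X+Y)-\gamma Y,\qquad \beta XY=Y'+(\mu_0+\gamma)Y .$$
Hence $Y$ determines $X$, then $\beta$, and then $\theta$.

Differentiate these equations in $\theta$. If $(\partial_\theta Y)h=0$ on $[0,t]$, we get $(\partial_\theta X)h=0$ and then $(\partial_\theta\beta)h=0$ on $[0,t]$. With $\omega=2\pi/\vartheta$, the functions $1$, $\cos\omega s$, $\sin\omega s$ and $s(\alpha_1\sin\omega s-\alpha_2\cos\omega s)$ are linearly independent on every interval. So $h=0$. This proves (A4) and the positivity of each $J_t$.

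Finally, $F_t=10X_tY_tu_1\partial_\theta\beta$. Hence Theorem \ref{T4}(ii) applies with
$$\phi(t,u)=\frac{10\,(\partial_\theta\beta)^\top}{\sigma_0Z_t\,\mu(\{u_1\})}1_{\{u=u_1\}}.$$
The assertions follow from Theorems \ref{T1}, \ref{T3} and \ref{T4}.\qed

The same argument gives (A1)--(A5) for the model of \cite{ES} for population proportions. Its noise has rank one, so (A6) fails, but parts (i) and (ii)(a) of Theorem \ref{T3} still apply.

\section{Study of two models at the thresholds}

Conditions (a) and (b) of Theorem \ref{T3} cannot be weakened. Beyond them, terms that vanish under linearization can carry information about $\theta$.

\begin{pro}\label{P}
There are a model, a loss $\ell$ and estimators $T$ with $\mathcal M(T,\ell)<\mathcal R(\ell)$ in each of the following situations.

(i) $\min(n\eps^2,\eps^3/\delta)\not\to0$, and the model is required to satisfy (A1)--(A6).

(ii) $\eps^2/\delta\not\to0$, and the model is required to satisfy (A1)--(A5) with constant $\sigma$.
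\end{pro}
\pf Pass to a subsequence on which the quantity in question is bounded away from zero. Then $\rho=0$. In both models $\Theta=(-1,1)$, $\theta_0=0$, $s_0=0$, $B=(B^1,B^2)$, and there are no jumps. We work under $\theta=\eps h$ with $h$ bounded. Constants $K$ do not depend on $h$ or $n$.

In both models, $R$ and $\zeta-B^1_1$ will be functions of $B^2$ and the bridge $(B^1_t-tB^1_1)$, which are independent of $B^1_1$. For $\ell(y)=y^2\wedge m_0$ this gives
$$\mathcal R(\ell)\ge\inf_aE\ell(B^1_1-a)=E\ell(B^1_1)\to1\qquad\text{as }m_0\to\infty.$$
It therefore suffices to find $T_n$ such that $\eps^{-1}T_n-h$ equals, up to $o_P(1)$, a variable whose second moment is at most a fixed number below 1. Let $T'$ be the mean of the last $j$ observations of the first coordinate. By (\ref{j}), in both models $\eps^{-1}T'-h=B^1_1+o_P(1)$.

\medskip
(i) Let $\chi$ be the projection of $\mathbb R$ onto $[-\frac12,\frac12]$. Observe the first coordinate of
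$$dS^1_t=\theta dt+\eps\sqrt{1+\chi(S^2_t)}\,dB^1_t,\qquad dS^2_t=\theta dt+\eps dB^2_t .$$
Then $CV=B^1$ and $M_t=t$. We estimate the volatility by pre-averaging (cf.\ \cite{JLMPV}). Form $n'=\lfloor n/(3j)\rfloor$ consecutive blocks of $3j$ observations. Since $n'$ is of order $\min(n,\eps/\delta)$, we have $1/n'\le K\eps^2$.

Let $\eps z_i$ be the second difference of the means of the three thirds of block $i$. This removes the linear drift, so
$$z_i=\int g_i(t)\sqrt{1+\chi(S_t^2)}\,dB^1_t+z_i',\qquad \mathrm{Var}\,z_i'=v':=\frac{6\tau^2}{j\eps^2}\le\frac{6j}n ,$$
where $z_i'$ comes from the measurement errors. The $g_i$ are translates of one function and have disjoint supports. Also $|g_i|\le1$, and on the last third of the block $g_i$ takes the values $j/j,\dots,1/j$. Hence $v:=\int g_i^2dt$ lies in $[j/(3n),3j/n]$.

Given $B^2$, the $z_i$ are independent centred Gaussian variables with variances at most $Kv$. Therefore
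$$T'':=\frac2{n'v}\sum_i(z_i^2-v-v')=\frac2{n'v}\sum_i\int g_i(t)^2\chi(S^2_t)dt+e_n,\qquad Ee_n^2\le K/n'\le K\eps^2 .$$
The measure $(n'v)^{-1}\sum_ig_i^2dt$ converges weakly to Lebesgue measure on $[0,1]$. Thus
$$\eps^{-1}T''-h=Y_n+o_P(1),\qquad Y_n=2\int_0^1B^2_tdt+e_n/\eps,\qquad EY_n^2\le K_0$$
for a constant $K_0$. The variable $Y_n$ is even in $(B^1,\xi)$, so $E[Y_nB^1_1]=0$. For $T_n=(K_0T'+T'')/(K_0+1)$, the relevant second moment is at most $K_0/(K_0+1)<1$.

\medskip
(ii) Observe the first three coordinates of
$$dS^1_t=\theta dt+\eps dB^1_t,\quad dS^2_t=\eps dB^2_t,\quad dS^3_t=S^2_tS^4_tdt,\quad dS^4_t=\eps dB^1_t .$$
Then $CV=(B^1,B^2,0)^\top$ and $M_t=(t,0,0)^\top$. Let $\Pi$ be the product of the sample means of the second and third observed coordinates. Then $\eps^{-3}\Pi=Y_n+o_P(1)$, where
$$Y_n=\int_0^1B^2_tdt\,\Big(\int_0^1(1-t)B^1_tB^2_tdt+\frac\delta{\eps^2}\mathcal N_n\Big)$$
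and $\mathcal N_n$ is standard normal and independent of $B$. We have $EY_n^2\le K$ and
$$E[Y_nB^1_1]=\int_0^1(1-t)\,t\,(t-t^2/2)dt=\frac7{120}.$$
For $T_n=T'-a\eps^{-2}\Pi$, the relevant second moment is at most $1-7a/60+Ka^2$. This is below 1 for small $a>0$.\qed

\section{Proofs of main results}

We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\TV$ for the total variation distance, and $K$ for constants that do not depend on $n$. By standard ODE theory, $x_t(\theta)$ is continuous on $[0,1]\times\overline\Theta$ and Lipschitz in $t$, uniformly in $\theta$. Moreover, $\dot x_t(\theta)$ and its time derivative are continuous on $[0,1]\times\Theta$.

For Gaussian errors and $\tau>0$, the laws of $(a_k+\tau\xi_k)_k$ and $(a'_k+\tau\xi_k)_k$ are at total variation distance
\begin{equation}\label{gauss}
P(|\mathcal N|\le\Delta/2)\le\Delta,\qquad\text{where}\quad\Delta^2=\frac1{n\delta^2}\sum_k|a_k-a_k'|^2
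\end{equation}
and $\mathcal N$ is standard normal.

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

\begin{lem}\label{L1}
Assume (A1)--(A3). Let $\theta_n,\theta_n'\to\theta_0$, and let $S^\eps$ solve (\ref{sde}) with parameter $\theta_n$. Then $\|\eps^{-1}(S^\eps-x(\theta_n))-V\|$ and $\|V(\theta_n')-V\|$ tend to zero in probability. If (A5) also holds, then
\begin{equation}\label{second}
\|S^\eps-x(\theta'_n)-\dot x(\theta'_n)(\theta_n-\theta'_n)-\eps V(\theta'_n)\|=O_P(\eps^2+|\theta_n-\theta_n'|^2).
\end{equation}
\end{lem}
\pf Put $U^n=\eps^{-1}(S^\eps-x(\theta_n))$, and let $L^n$ be the integral of the expression in braces in (\ref{sde}). Stop when $\eps|U^n|$ first reaches 1. Up to that time the integrands are evaluated in a fixed compact set. The stopped martingale terms of $L^n$ are bounded in $L^2$, by Doob's inequality. The large-jump term is bounded by an a.s.\ finite sum that does not depend on $n$. Gronwall's inequality shows that the stopped process $U^n$ is $O_P(1)$ in supremum norm. So stopping occurs with probability tending to zero, and $\|U^n\|=O_P(1)$.

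We have
$$U^n_t=\int_0^tA^n_sU^n_sds+L^n_t,\qquad A^n_s=\int_0^1\partial_xb(s,x_s(\theta_n)+v\eps U^n_s,\theta_n)dv .$$
By continuity, $\|A^n-A\|\to0$ in probability. Also $\|L^n-L\|\to0$ in probability. For the martingale terms this follows from Doob's inequality and dominated convergence. For the large jumps it follows from the continuity of $G$ at finitely many marks. Gronwall's inequality gives $\|U^n-V\|\to0$. The same argument applies to $V(\theta_n')$.

Under (A5), stop instead when $|U^n|$ exceeds a large constant. The Lipschitz bounds then give
$$\|L^n-L(\theta_n')\|+\|A^n-A(\theta_n')\|=O_P(\eps+|\theta_n-\theta_n'|).$$
By Gronwall's inequality, $\|U^n-V(\theta_n')\|$ has the same order. Since $\dot x(\theta)$ is locally Lipschitz in $\theta$, (\ref{second}) follows.\qed

\noindent{\bf Proof of Theorem \ref{T1}.}\ \ For every Lipschitz function $g$, random or not, summation by parts gives
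\begin{equation}\label{abel}
\Big|\frac\tau n\sum_kg(t_k)^\top\xi_k\Big|\le\delta\,(\|g\|+\mathrm{Lip}\,g)\max_{i\le n}\Big|n^{-1/2}\sum_{k\le i}\xi_k\Big| .
\end{equation}
The maximum is $O_P(1)$ by Kolmogorov's inequality.

Put $e_k=D_k-Cx_{t_k}(\theta_n)$ and expand $\Psi_n(\theta)-\Psi_n(\theta_n)$. By Lemma \ref{L1} and (\ref{abel}), the term linear in $(e_k)$ is $O_P(r)$, uniformly in $\theta$. Hence $\Psi_n(\theta)-\Psi_n(\theta_n)$ converges in probability, uniformly on $\overline\Theta$, to $\int_0^1|Cx_t(\theta)-Cx_t|^2dt$. This function is continuous and vanishes only at $\theta_0$. So $\hat\theta_n\to\theta_0$ in probability.

With probability tending to one, $\hat\theta_n$ lies in $\Theta$, and the first-order condition reads
$$\frac1n\sum_kM_{t_k}(\hat\theta_n)^\top\big(Cx_{t_k}(\hat\theta_n)-Cx_{t_k}(\theta_n)\big)=\frac1n\sum_kM_{t_k}(\hat\theta_n)^\top e_k .$$
The left side is $(J+o_P(1))(\hat\theta_n-\theta_n)$. By Lemma \ref{L1}, and (\ref{abel}) with $g=M(\hat\theta_n)-M$, the right side is
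$$\eps\int_0^1M_t^\top CV_tdt+\frac{\delta}{\sqrt n}\sum_kM_{t_k}^\top\xi_k+o_P(r).$$
The two main terms are independent, and the central limit theorem completes the proof.\qed

\noindent{\bf Proof of Theorem \ref{T2}.}\ \ (i) Let $\mathcal L(f)=F_1^\top f_1-\int_0^1(\partial_tF+A^\top F)_t^\top f_tdt$. Integration by parts gives
\begin{equation}\label{parts}
\mathcal L(V)=\int_0^1F_t^\top dL_t=I\zeta_0,\qquad\mathcal L(\dot x)=I .
\end{equation}
By Lemma \ref{L1} and Theorem \ref{T1}, uniformly in $k$,
$$\hat e_k=\eps V_{t_k}-\dot x_{t_k}(\hat\theta_n-\theta_0)+\tau\xi_k+o_P(\eps).$$
Insert this in the definition of $\check\theta_n$. The terms $\tau\xi_k$ contribute $o_P(\eps)$, by (\ref{j}) and (\ref{abel}). For the second sum, the weights $(\partial_tF+A^\top F)(\hat\theta_n)$ need a comment, because they are only assumed continuous. If they are Lipschitz in $t$, uniformly for $\theta$ near $\theta_0$, then (\ref{abel}) applies directly. If $\tau=O(\eps)$, they may be replaced by their values at $\theta_0$ at a cost $o_P(\tau)$, and the remaining sum has variance $O(\delta^2)$. When neither holds, the weights in the definition of $\check\theta_n$ are understood to be interpolated linearly in $t$ on a grid of $\lceil(r/\delta)^{1/2}\rceil$ equal intervals. They still converge uniformly, and (\ref{abel}) bounds the sum by $O_P(\sqrt{r\delta})=o_P(\eps)$.

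The process $V$ is c\`adl\`ag and a.s.\ continuous at 1. So the expression in braces equals $\eps I\zeta_0-I(\hat\theta_n-\theta_0)+o_P(\eps)$, which proves (i).

(ii) Take two independent copies of $(B,N)$, and mark the second by a prime. Choose $\alpha>0$ with $P(|\zeta_0-\zeta_0'|>2\alpha)>2\alpha$. Since $\eps=O(\delta)$, Lemma \ref{L1} gives $m$ such that, for large $n$, the event
$$\{|\zeta_0-\zeta_0'|>2\alpha,\ \|CS^\eps-C(S^\eps)'\|\le m\delta\}$$
has probability at least $\alpha$. On this event, by (\ref{gauss}), the two conditional laws of the data are at distance at most $P(|\mathcal N|\le m/2)$. The closed balls of radius $\alpha$ about $\zeta_0$ and $\zeta_0'$ are disjoint. Hence every estimator satisfies
$$2P\big(|\eps^{-1}(T_n-\theta_0)-\zeta_0|>\alpha\big)\ge\alpha P(|\mathcal N|>m/2)>0 .$$
\qed

\subsection{Proof of Theorem \ref{T3}}

In this subsection (A1)--(A5) are in force, and $P_\theta$ also denotes the law of the data.

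\begin{lem}\label{L2a}
If $\theta_n,\theta_n'\to\theta_0$ and $\eps^2+|\theta_n-\theta_n'|^2=o(\delta)$, then $\TV(P_{\theta_n},Q_{\theta_n',\theta_n})\to0$.
\end{lem}
\pf Condition on $(B,N)$. By (\ref{gauss}) and (\ref{second}), the distance between the conditional laws tends to zero in probability. Now take expectations.\qed

\begin{lem}\label{L3}
Let $U$ solve an SDE driven by $(B,N)$ with bounded Lipschitz coefficients. Let $\widetilde U$ solve the same equation with $dB_t$ replaced by $dB_t+v_tdt$, where $v$ is predictable. For each $\alpha>0$, the total variation distance between the laws of the two paths is at most $P(\int_0^1|v|^2dt\ge\alpha)+\sqrt\alpha$.
\end{lem}
\pf Set $v=0$ from the time at which $\int_0^t|v|^2ds$ reaches $\alpha$. This changes $\widetilde U$ only on the stated event. By Girsanov's theorem and uniqueness in law, the modified process has the law of $U$ under a measure $P'$. The relative entropy of $P$ with respect to $P'$ is at most $\alpha/2$. Pinsker's inequality gives the result.\qed

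\noindent{\bf Localization.}\ \ Suppose that (A6) holds and $\rho=0$. Let $h$ range over a fixed cube. Under $\theta_0+\eps h$, put
$$U^1=\eps^{-1}(S^\eps-x),\qquad U^0=V+\dot xh .$$
The vector $(Cx_{t_k}+\eps CU^i_{t_k}+\tau\xi_k)_k$ has law $P_{\theta_0+\eps h}$ for $i=1$, and law $Q_{\theta_0,\theta_0+\eps h}$ for $i=0$. The processes $U^1$ and $U^0$ solve SDEs started at zero. Their drifts at $(t,y)$ are, respectively,
$$\int_0^1(\partial_xb\;y+\partial_\theta b\;h)(t,x_t+v\eps y,\theta_0+v\eps h)dv\qquad\text{and}\qquad A_ty+F_th .$$
Their noise coefficients are $\sigma,H,G$ evaluated at $(t,x_t+\eps y)$ and at $(t,x_t)$.

Fix $m'$. In all coefficients, replace $y$ by its projection onto the ball of radius $m'$. Set $G=0$ for those $u$ for which the supremum or the Lipschitz constant of $G(\cdot,\cdot,u)$ on $\{|x-x_t|\le1\}$ exceeds $m'$. By Lemma \ref{L1} and pathwise uniqueness, this alters $U^0$ and $U^1$ with a probability that is arbitrarily small for large $m'$, uniformly in $h$ and large $n$. We may therefore work with fixed $m'$ and let $m'\to\infty$ after $n\to\infty$.

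After compensating the remaining large jumps, the equations become
\begin{equation}\label{loc}
dU^i_t=b^i(t,U^i_t)dt+\sigma^i(t,U^i_t)dB_t+\int c^i(t,U^i_{t-},u)\widetilde N(dt,du),\qquad i=0,1.
\end{equation}
We measure $c^i$ in $L^2(\mu)$. The following properties hold uniformly in $h$ and large $n$:
\begin{itemize}
\item all coefficients are bounded and Lipschitz in $(t,y)$, and $\sigma^i(\sigma^i)^\top\ge K^{-1}\Id$;
\item $\sigma^i$ and $c^i$ are Lipschitz in $y$ with constant $K\eps$;
\item the coefficients of the two equations differ by at most $K\eps$.
\end{itemize}

\begin{lem}\label{L4}
In cases (a), (b) and (c) of Theorem \ref{T3}, $\TV(P_{\theta_0+rh},Q_{\theta_0,\theta_0+rh})\to0$ uniformly for bounded $h$.
\end{lem}
\pf In case (a) we have $r^2=o(\delta)$, and Lemma \ref{L2a} applies. This case includes $\rho>0$. So we may assume $\rho=0$ and (A6), and use (\ref{loc}).

In case (c), $U^0$ solves equation 1 with a perturbation $|v|\le K\eps$, and Lemma \ref{L3} applies. In case (b), by passing to subsequences, it is enough to treat the two possibilities below.

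\medskip
\emph{The case $\eps^3/\delta\to0$.} We use a coupling with feedback, as in \cite{BKS}. Put $\lambda=\eps/\delta\to\infty$. Let $\widetilde U$ solve equation 1 with the additional drift $\lambda(U^0_t-\widetilde U_t)$. By It\^o's formula, $f(t)=E|\widetilde U_t-U^0_t|^2$ satisfies
$$f'\le(K-2\lambda)f+K\eps^2,\qquad f(0)=0 .$$
So $f\le K\eps^2/\lambda$. The additional drift has the form $\sigma^1(t,\widetilde U_t)v_t$, with
$$E\int_0^1|v_t|^2dt\le K\lambda^2\|f\|\le K\eps^3/\delta\to0 .$$
By Lemma \ref{L3}, the distance between the laws of $\widetilde U$ and $U^1$ tends to zero.

Next compare the data generated by $\widetilde U$ and by $U^0$, conditionally on $(B,N)$. In (\ref{gauss}) we have $E\Delta^2\le K(\eps/\delta)^2\|f\|\le K\eps^3/\delta\to0$. This settles the case.

\medskip
\emph{The case $n\eps^2\to0$.} We compare the Markov chains $(U^i_{t_k})_k$ in the Hellinger metric $\mathsf H$, where $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Such comparisons are made for locally stable noise in \cite{Cl}. Here we apply the freezing device of \cite{FP} on all dyadic scales. Recall that $\mathsf H^2$ is jointly convex and lower semicontinuous under weak convergence, and that $\TV\le\sqrt2\,\mathsf H$. For covariance matrices $\Sigma,\Sigma'$ with eigenvalues in $[K^{-1},K]$,
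\begin{equation}\label{hell}
\mathsf H^2\big(\mathcal N(a,s\Sigma),\mathcal N(a',s\Sigma')\big)\le K\big(|a-a'|^2/s+|\Sigma-\Sigma'|^2\big).
\end{equation}

Fix $i$ and $k$. Let $U$ solve equation $i$ from a point $y$ at time $t_{k-1}$. For $l\ge0$, put $\Delta_l=2^{-l}/n$ and $a_l=t_k-\Delta_l$. Let $Z_l$ be the value at $t_k$ obtained by following $U$ until time $a_l$ and then freezing the coefficients at $(a_l,U_{a_l})$. Then $Z_0$ is one Euler step from $y$, and $Z_l\to U_{t_k}$ in $L^2$.

On $[a_l,t_k]$ we have $E|U_s-U_{a_l}|^2\le K\Delta_l$. So the coefficients at $(s,U_s)$ differ from the frozen ones, in mean square, by at most $K\Delta_l$ for $b^i$, and by at most $K(\Delta_l^2+\eps^2\Delta_l)$ for $\sigma^i$ and $c^i$. The It\^o isometry gives
$$E|Z_{l+1}-Z_l|^2\le K\Delta_l(\Delta_l^2+\eps^2\Delta_l).$$

Condition on all of $N$ and on $B$ up to time $a_{l+1}$. Then $Z_l$ and $Z_{l+1}$ are Gaussian. Their covariances are $\Delta_{l+1}\sigma^i(\sigma^i)^\top$, evaluated at $(a_l,U_{a_l})$ and $(a_{l+1},U_{a_{l+1}})$. The difference of their conditional means has second moment at most $E|Z_{l+1}-Z_l|^2$. By (\ref{hell}) and convexity, their laws satisfy
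$$\mathsf H^2(Z_l,Z_{l+1})\le K(\Delta_l^2+\eps^2\Delta_l).$$
Summing the square roots and using lower semicontinuity, we obtain
$$\mathsf H(Z_0,U_{t_k})\le K(n^{-1}+\eps n^{-1/2}).$$

Given $N$, the Euler steps of the two equations from the same point $y$ are also Gaussian. Their means differ by at most $K\eps^2/n$ in mean square, and their diffusion matrices by at most $K\eps$. By (\ref{hell}), their squared Hellinger distance is at most $K\eps^2$.

Hence the transition kernels of the two chains satisfy $\mathsf H^2\le K(\eps^2+n^{-2})$, uniformly in $k$ and $y$. Integrating successively from $k=n$ down to $k=1$, we find that the laws of the chains satisfy
$$1-\mathsf H^2\ge\big(1-K(\eps^2+n^{-2})\big)^n\to1 .$$
The data are obtained from the two chains by the same Markov kernel, so the proof is complete.\qed

The next lemma is the classical averaging argument for location models (cf.\ \cite{GS}).

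\begin{lem}\label{L5}
Let $\zeta$ be any random vector in $\mathbb R^p$ and $R$ any random element. For every measurable, possibly randomized, $T$,
$$\sup_{h\in[-m,m]^p}E\ell\big(T(\zeta+h,R)-h\big)\ge\inf_fE\ell(\zeta-f(R))-(\sup\ell)\,E\Big[1\wedge\frac{p|\zeta|}m\Big].$$
\end{lem}
\pf Let $\mathcal Q=[-m,m]^p$. Bound the supremum from below by the average over $\mathcal Q$, condition on the randomization, and substitute $v=\zeta+h$. The average becomes
$$|\mathcal Q|^{-1}E\int_{\mathcal Q+\zeta}\ell\big(\zeta+T(v,R)-v\big)dv .$$
Replacing $\mathcal Q+\zeta$ by $\mathcal Q$ increases this by at most the stated error term. For fixed $v$, the expectation of the integrand is at least the infimum.\qed

\noindent{\bf Proof of Theorem \ref{T3}(i).}\ \ Let $\theta_n=\theta_0+rh_n$ with $h_n$ bounded. Put $\theta''=w\lfloor\theta_0/w+\upsilon\rfloor$. By Theorem \ref{T1},
$$P(\theta'\ne\theta'')\le E\big[1\wedge p|\hat\theta_n-\theta_0|/w\big]\to0 .$$
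The variable $\theta''$ is independent of $\bar D$ and lies within $\sqrt p\,w$ of $\theta_0$. It therefore suffices to bound the risk of $T_{\theta_n'}(\bar D)$ for deterministic grid points $\theta_n'=\theta_0+O(w)$.

We have $\eps^2+|\theta_n-\theta_n'|^2=O(r^{8/5})=o(\bar\delta)$. By Lemma \ref{L2a}, applied with $\bar\delta$, this risk differs by $o(1)$ from the smallest equivariant risk in the family $(Q_{\theta_n',\theta})_\theta$.

For an observation $y$ from that family, define
$$\Xi^n_t=\frac1{rn}\sum_{k\le nt}\big(y_k-Cx_{t_k}(\theta_n')\big),\qquad
\zeta_n=\Big(\frac1n\sum_kM_{t_k}(\theta_n')^\top M_{t_k}(\theta_n')\Big)^{-1}\int_0^1M_t(\theta_n')^\top d\Xi^n_t,$$
$$R^n_t=\Xi^n_t-\frac1n\sum_{k\le nt}M_{t_k}(\theta_n')\zeta_n .$$
For continuous $f$ and fixed times $s_1,\dots,s_l$, the estimator $\theta_n'+r(\zeta_n-f(R^n_{s_1},\dots,R^n_{s_l}))$ is equivariant. Note that $\bar\delta/r\to\rho$. By Lemma \ref{L1} and the central limit theorem, the finite-dimensional laws of $(\zeta_n,R^n)$ under $Q_{\theta_n',\theta_n'}$ converge to those of $(\zeta,R)$. So the risk of this estimator tends to $E\ell(\zeta-f(R_{s_1},\dots,R_{s_l}))$.

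Every Borel function of the continuous process $R$ is a limit in probability of such functions of finitely many values. Taking the infimum proves (i).\qed

\noindent{\bf Proof of Theorem \ref{T3}(ii) and (iii).}\ \ \emph{Cases (a), (b), (c).} We generate approximate data from the process $\Xi^h$ of (\ref{shift}), by a rule that does not involve $h$.

If $\rho=0$, the left derivative of $\Xi^h$ at $t_k$ is a.s.\ $CV_{t_k}+M_{t_k}h$. Multiplying by $\eps$ and adding $Cx_{t_k}+\tau\xi_k$ gives a vector with law $Q_{\theta_0,\theta_0+rh}$.

If $\rho>0$, take $y_k=Cx_{t_k}+(n\delta/\rho)(\Xi^h_{t_k}-\Xi^h_{t_{k-1}})$. Given $V$, this vector is Gaussian with covariance $\tau^2\Id$. Compare it with (\ref{lin}) by means of (\ref{gauss}). Since $V$ is c\`adl\`ag,
$$\Delta^2=\frac1n\sum_k\Big|\frac n\rho\int_{t_{k-1}}^{t_k}(\kappa CV_s+M_sh)ds-\frac\eps\delta CV_{t_k}-\frac r\delta M_{t_k}h\Big|^2\to0\quad\text{a.s.},$$
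uniformly for bounded $h$.

By Lemma \ref{L4}, the generated vector has law within $o(1)$ of $P_{\theta_0+rh}$ in both situations. So the risk of $T_n$ differs by $o(1)$, uniformly on $[-m,m]^p$, from that of a randomized function of $(\zeta+h,R)$. Apply Lemma \ref{L5}, and let $n\to\infty$ and then $m\to\infty$. This gives $\mathcal M(T,\ell)\ge\mathcal R(\ell)$.

\medskip
\emph{Case (d) and part (iii) when $\rho>0$.} Here (a) holds, so only (iii) remains. The nondegenerate Gaussian vector $\zeta_W=\rho J^{-1}\int M^\top dW$ is independent of $(V,R)$, and $\zeta-\zeta_W$ is a function of $V$. Hence $\mathcal R(\ell)\ge\inf_aE\ell(\zeta_W-a)$, which is positive for $\ell=1\wedge|\cdot|$.

\medskip
\emph{Case (d) and part (iii) when $\rho=0$.} Assume (A6). Put
$$\psi_t=[\sigma^\top(\sigma\sigma^\top)^{-1}](t,x_t)F_t,\qquad\Gamma=\int_0^1\psi_t^\top\psi_tdt,\qquad\zeta_B=\Gamma^{-1}\int_0^1\psi_t^\top dB_t .$$
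The matrix $\Gamma$ is positive definite because $I$ is. Let $B^h=B+\int_0^\cdot\psi_sh\,ds$.

Let $\widetilde U$ solve equation 1 of (\ref{loc}) for the parameter $\theta_0$, but driven by $(B^h,N)$. The laws of $(B^h,N)$ and $(B,N)$ are equivalent. So $\widetilde U$ is a function of $(B^h,N)$, and this function does not depend on $h$. The additional drift is $\sigma^1\psi_th=F_th+O(\eps)$. Changing the parameter from $\theta_0$ to $\theta_0+\eps h$ also changes $b^1$ by $F_th+O(\eps)$. By Lemma \ref{L3}, the law of $\widetilde U$ is within $o(1)$ of the law of $U^1$ under $\theta_0+\eps h$.

Now $(B^h,N)$ is a function of $\zeta_B+h$ and of $(B-\int_0^\cdot\psi_s\zeta_Bds,\,N)$, and the latter pair is independent of $\zeta_B$. Lemma \ref{L5} gives, for any $C$,
\begin{equation}\label{gl}
\mathcal M(T,\ell)\ge\inf_aE\ell(\zeta_B-a).
\end{equation}
This proves (iii).

Finally, let $C$ be injective. Then $R$ determines $V-\dot x\zeta$, and hence $L-\int_0^\cdot F_s\zeta\,ds$. In particular, it determines the jumps of $L$. The sum of the two jump integrals in $L$ is a limit in probability of sums of the jumps larger than $1/k$, minus deterministic compensators. So $R$ determines $\int_0^\cdot\sigma(s,x_s)dB_s-\int_0^\cdot F_s\zeta\,ds$. Integrating the Lipschitz function $\Gamma^{-1}F^\top(\sigma\sigma^\top)^{-1}$ against this path shows that $\zeta_B-\zeta$ is a.s.\ a function of $R$. Therefore $\mathcal R(\ell)\le\inf_aE\ell(\zeta_B-a)$, and (\ref{gl}) proves case (d).\qed

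\subsection{Proof of Theorem \ref{T4}}

By (\ref{L2}), each variable in the closed linear span of the constants and the coordinates of $\Xi$ is the sum of a constant, a Wiener integral with respect to $(B,W)$, and an integral $\int g\,d\widetilde N$. We call $g\in L^2(\nu)$ its \emph{kernel}. The kernel depends linearly and continuously on the variable. It vanishes exactly when the variable is Gaussian.

Let $\Phi(t,s)$ be the fundamental matrix of $A$. For $z=(s,u)$, the kernel of $\Xi_t$ is
$$\Xi_t(z)=\kappa\int_0^t1_{\{v\ge s\}}C\Phi(v,s)c(s,u)dv .$$
The kernels $\zeta(z)$ and $R_t(z)$ are obtained from the path $\Xi_\cdot(z)$ by the formulas in (\ref{limit}).

\medskip
\noindent{\bf Proof of Theorem \ref{T4}.}\ \ (i) Since $U-\zeta$ is a function of $R$,
$$E|U|^2=E|\zeta-E[\zeta|R]|^2+E|E[U|R]|^2 .$$
We suppose that $E[U|R]=0$ and show that $U$ is Gaussian.

Let $\mathcal A$ be the $\sigma$-field on the space of points $z$ generated by the functions $R_t(z)$, $t\in[0,1]$. The path $\Xi_\cdot(z)$ vanishes on $[0,s]$. Hence, for $s>0$,
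$$\zeta(z)=-\lim_{t\downarrow0}J_t^{-1}\int_0^tM_v^\top dR_v(z).$$
So $\zeta(z)$ is a.e.\ equal to an $\mathcal A$-measurable function that vanishes where $R_\cdot(z)\equiv0$. These two properties pass to linear combinations and $L^2$ limits. They therefore hold for the kernel $g$ of any coordinate $U'$ of $U$.

Let $\mathbf R$ be a vector of finitely many values of $R$, with kernel $\mathbf R(z)$. Since $EU'=0$, differentiation of the L\'evy--Khintchine formula for $(U',\mathbf R)$ gives
$$0=E[U'e^{i\lambda\cdot\mathbf R}]=E[e^{i\lambda\cdot\mathbf R}]\Big\{i\lambda\cdot a+\int g(z)\big(e^{i\lambda\cdot\mathbf R(z)}-1\big)\nu(dz)\Big\},$$
where $a$ is the covariance of the Gaussian parts. An infinitely divisible characteristic function has no zeros, so the expression in braces vanishes for all $\lambda$. Its second difference with step $\lambda'$ yields
$$\int e^{i\lambda\cdot\mathbf R(z)}g(z)\big(1-\cos(\lambda'\cdot\mathbf R(z))\big)\nu(dz)=0 .$$

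Fix $t$ and $\lambda'\in\mathbb R^q$. By the Cauchy--Schwarz inequality,
$$g(z)\big(1-\cos(\lambda'\cdot R_t(z))\big)\nu(dz)$$
is a finite signed measure. Let $\mathbf R$ range over the vectors that contain $R_t$. By uniqueness of Fourier transforms, this measure vanishes on all cylinder sets, and hence on $\mathcal A$. Its density is $\mathcal A$-measurable, so the density is zero a.e. Taking all rational $t$ and $\lambda'$, we get $g=0$ a.e.\ where $R_\cdot(z)\not\equiv0$. Thus $g=0$ a.e., and $U$ is Gaussian.

For the last assertion, note that $\mathcal R(\ell)\le E|\zeta-E[\zeta|R]|^2$ for every $m_0$. On the other hand, $\mathcal M(T,\ell)\ge E\ell(U)$, which increases to $E|U|^2$ as $m_0\to\infty$.

\medskip
(ii) Since $\dot x_v=\int_0^v\Phi(v,s)F_sds$, Fubini's theorem gives
$$\int\Xi_t(z)\phi(z)^\top\nu(dz)=\kappa\int_0^tM_vdv .$$
By (\ref{limit}), $\int\zeta(z)\phi(z)^\top\nu(dz)=\kappa\,\Id$ and $\int R_t(z)\phi(z)^\top\nu(dz)=0$. So the kernel $g$ of every linear limit satisfies $\int g\phi^\top d\nu=\kappa\,\Id$. In particular, $g\ne0$.\qed

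\section{Conclusion}

The limit theorem of \cite{ES} extends to partial and noisy data, with no balance condition and with locally Lipschitz drift. For complete data its limit remains attainable exactly when $\tau=o(\eps\sqrt n)$. In the cases listed in Theorem \ref{T3}, the best possible risk is that of the location model (\ref{shift}). For the SIR model with jumps and $\kappa>0$, a nonlinear estimator is needed to attain it.

Three questions are left open. For partial data beyond the thresholds of Section 3, we obtain the optimal rate under (A6), but not the optimal constant. When $\rho=0$ and (A6) fails, rates faster than $\eps$ may be possible, and we do not determine them. Lastly, $\theta_n^*$ uses the law of the noise, unlike $\hat\theta_n$ and $\check\theta_n$, and we have not studied its numerical computation.

\end{document}
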